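# A One-Lemma Analysis of Stochastic Linear Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Paul-Dubois-Taine, Portella and Randhawa [2019] showed that linear coupling converges at an accelerated rate when its stochastic gradients satisfy the strong growth condition. We give a short, self-contained proof of their theorem, with the same step sizes, the same constant and an arbitrary regularizer. The proof evaluates the objective of the mirror step at two points and uses the growth condition once.

## 1 Introduction

First-order methods in machine learning usually see only a random estimate of the gradient, and this noise generally destroys the $O(1/T^2)$ rate of accelerated gradient descent. The rate survives if the noise shrinks along with the gradient, an assumption known as the *strong growth condition* (SGC). Vaswani et al. [2018] proved this for a version of Nesterov's method. In search of a more transparent argument, Paul-Dubois-Taine et al. [2019] proved it for the linear coupling algorithm of Allen-Zhu and Orecchia [2014], which also allows a general regularizer.

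Their proof rests on three lemmas: a descent lemma, a regret bound imported from the theory of mirror descent, and a coupling lemma. It applies the SGC twice, to express both the descent and the regret through the norm of the true gradient. It then eliminates that norm and evaluates two sums of step sizes.

**Main result.** We prove the same theorem without this detour. We use the SGC in the opposite direction, as a *lower* bound on the true gradient. This shows that the gradient step lands, in expectation, below the optimal value of the suitably scaled problem solved by the mirror step. Evaluating the objective of that problem at a minimizer of $f$ gives a one-step inequality, and the theorem follows from $k(k+2)\le (k+1)^2$. There is no imported lemma, no separate coupling argument and no sum to evaluate. The same lines handle additive noise and extend to arbitrary norms under a suitable growth condition.

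Subsection 1.1 compares this argument with earlier ones. Section 2 gives the setting and the theorem, and Section 3 contains the whole proof. Section 4 discusses extensions.

### 1.1 Related Work

The deterministic ingredients of our proof are classical. Comparing the new function value with the minimum of a regularized linear model is the method of Nesterov [2005] and Tseng [2008], which Lan [2012] adapted to noise of bounded variance. Our argument is closest in form to Tseng's. Equation (3.1) below is the three-point identity of Chen and Teboulle [1993], and the potential we telescope is the usual one [Bansal and Gupta, 2017]. Gasnikov et al. [2026, Section 4.5] present a very short recent proof that treats acceleration as gradient descent in moving coordinates; see also Kovalev and Borodich [2024]. That proof is for exact gradients and Euclidean steps.

Under strong growth, the closest work is that of Paul-Dubois-Taine et al. [2019], to whom the theorem is due. Gupta et al. [2024] and Yu et al. [2026] give Lyapunov analyses of related Euclidean methods. The proof of Yu et al. again applies the noise assumption once to each of the two steps. Valls et al. [2022] allow a general regularizer under a different variance condition, but their strong growth corollary is Euclidean. Mishkin et al. [2024] work from expected progress measured by the true gradient. As they point out, their argument requires exact gradients in the auxiliary sequence.

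We measure progress by the *sampled* gradient. This is familiar from accelerated coordinate descent [Nesterov, 2012, Allen-Zhu et al., 2016], where every step decreases $f$ in proportion to the square of the sampled partial derivative. A general stochastic gradient step may increase $f$. The observation behind our proof is that the SGC gives exactly this kind of progress in expectation, so that Tseng's argument applies with $L\rho^2$ in place of $L$.

## 2 Algorithm and Results

We first fix the assumptions, then state the algorithm and its guarantee, and finally explain the idea of the proof.

### 2.1 Preliminaries

**Notation and standard assumptions.** The norm $\|\cdot\|$ is Euclidean. The function $f:\mathbb R^d\to\mathbb R$ is convex, has a minimizer $x^*$, and has an $L$-Lipschitz gradient for some $L>0$. Integrating the gradient along a segment gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{2.1}$$

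**Bregman divergence.** For a differentiable function $h$, write $D_h(v,z)=h(v)-h(z)-\langle\nabla h(z),v-z\rangle$. Adding an affine function to $h$ does not change $D_h$. The regularizer $w:\mathbb R^d\to\mathbb R$ is differentiable and 1-strongly convex, that is,

$$D_w(v,z)\ge\frac12\|v-z\|^2. \tag{2.2}$$

**Noisy gradient oracle.** A query at $x$ returns a vector $\nabla f(x,u)$ with $\mathbb E_u[\nabla f(x,u)]=\nabla f(x)$. Successive queries use independent samples $u_1,u_2,\dots$.

**The strong growth condition.** We assume that there are constants $\rho>0$ and $\sigma\ge0$ such that, for every $x$,

$$\mathbb E_u\big[\|\nabla f(x,u)\|^2\big]\le\rho\|\nabla f(x)\|^2+\sigma. \tag{2.3}$$

The SGC is the case $\sigma=0$.

### 2.2 Stochastic Linear Coupling

> **Algorithm 1** Stochastic Linear Coupling
>
> **Input:** $x_0\in\mathbb R^d$, parameters $\eta,C>0$, and a number of iterations $T\ge1$.
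>
> Set $y_0=z_0=x_0$. For $k=0,\dots,T-1$:
>
> 1. $\tau_k=\frac{2}{k+2}$ and $\alpha_{k+1}=\frac1{C\tau_k}$
> 2. $x_{k+1}=\tau_kz_k+(1-\tau_k)y_k$
> 3. $y_{k+1}=x_{k+1}-\eta\nabla f(x_{k+1},u_{k+1})$
> 4. $z_{k+1}=\arg\min_{v\in\mathbb R^d}\big\{D_w(v,z_k)+\alpha_{k+1}\langle\nabla f(x_{k+1},u_{k+1}),v-z_k\rangle\big\}$
>
> **Return** $y_T$.

The original pseudocode misprints $y_k$ as $z_k$ in line 2. The version above is the one used in the original proof.

**Theorem 2.1** (Paul-Dubois-Taine et al. [2019])**.** *Suppose that the SGC holds and that $D_w(x^*,x_0)\le\Theta$. With $\eta=1/(L\rho)$ and $C=L\rho^2$, Algorithm 1 satisfies*

$$\mathbb E[f(y_T)]-f(x^*)\le\frac{4\Theta L\rho^2}{(T+1)^2}.$$

**Remark 2.2.** For any $\sigma\ge0$ in (2.3), we prove the more general bound

$$\mathbb E[f(y_T)]-f(x^*)\le\frac{4\Theta L\rho^2}{(T+1)^2}+\frac{\sigma T}{L\rho^2}. \tag{2.4}$$

The last term agrees with the one found by Vaswani et al. [2018] in the Euclidean case. It also corrects the additive term in Remark 2.2 of Paul-Dubois-Taine et al. [2019], as explained in Appendix A.

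### 2.3 Main idea of the analysis

Take $\sigma=0$, and let $g$ be the gradient sampled at $x$. In expectation, the gradient step gains $\rho\|\nabla f(x)\|^2/C$ to first order and loses at most $\mathbb E\|g\|^2/(2C)$ to curvature. The SGC says precisely that the gain is at least twice this loss. The expected new value is therefore at most

$$f(x)-\frac{\mathbb E\|g\|^2}{2C}=\mathbb E\Big[\min_s\Big\{f(x)+\langle g,s\rangle+\frac C2\|s\|^2\Big\}\Big].$$

After rescaling, the mirror step minimizes a function $m$ that lies above this quadratic. So we only need to bound $\min m$, which we do by comparing it with $m(x^*)$.

## 3 Analysis

We prove (2.4). Subtracting a constant from $f$, assume that $f(x^*)=0$. Write $D_k=D_w(x^*,z_k)$, and let $\mathbb E_k$ denote expectation given $u_1,\dots,u_k$. These samples determine $y_k$, $z_k$ and $x_{k+1}$. The parameters satisfy $\eta=\rho/C$ and $L\eta^2=1/C$.

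**Lemma 3.1** (One-step inequality)**.** *For $0\le k<T$,*

$$\mathbb E_k\big[f(y_{k+1})+C\tau_k^2D_{k+1}\big]\le(1-\tau_k)f(y_k)+C\tau_k^2D_k+\frac\sigma C.$$

*Proof.* Put $x=x_{k+1}$, $\tau=\tau_k$ and $g=\nabla f(x,u_{k+1})$. By line 4 of the algorithm, $z_{k+1}$ minimizes

$$m(v)=f(x)+\tau\langle g,v-z_k\rangle+C\tau^2D_w(v,z_k).$$

Since $\nabla m(z_{k+1})=0$ and $m-C\tau^2w$ is affine,

$$m(x^*)-m(z_{k+1})=D_m(x^*,z_{k+1})=C\tau^2D_{k+1}. \tag{3.1}$$

At $z_{k+1}$, we have

$$\begin{aligned}
\mathbb E_k[f(y_{k+1})]
&\le f(x)-\frac\rho C\|\nabla f(x)\|^2+\frac1{2C}\mathbb E_k\|g\|^2 &&\text{by (2.1)}\\
&\le f(x)-\frac1{2C}\mathbb E_k\|g\|^2+\frac\sigma C &&\text{by (2.3)}\\
&\le \mathbb E_k[m(z_{k+1})]+\frac\sigma C &&\text{by (2.2)},
\end{aligned} \tag{3.2}$$

where the last line uses $-\frac1{2C}\|g\|^2\le\langle g,s\rangle+\frac C2\|s\|^2$ with $s=\tau(z_{k+1}-z_k)$.

At $x^*$, convexity and the identity $x+\tau(x^*-z_k)=(1-\tau)y_k+\tau x^*$ give

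$$\begin{aligned}
\mathbb E_k[m(x^*)]-C\tau^2D_k&=f(x)+\langle\nabla f(x),\tau(x^*-z_k)\rangle\\
&\le f\big((1-\tau)y_k+\tau x^*\big)\le(1-\tau)f(y_k).
\end{aligned} \tag{3.3}$$

By (3.1) and (3.2), the left side of the lemma is at most $\mathbb E_k[m(x^*)]+\sigma/C$. Now apply (3.3). □

*Proof of Theorem 2.1 and Remark 2.2.* Multiply Lemma 3.1 by $4/\tau_k^2=(k+2)^2$. All terms are non-negative, so we may take expectations:

$$\mathbb E\big[(k+2)^2f(y_{k+1})+4CD_{k+1}\big]\le\mathbb E\big[k(k+2)f(y_k)+4CD_k\big]+\frac{(k+2)^2\sigma}C.$$

Call the left side $\Phi_{k+1}$, and set $\Phi_0=4CD_0$. The expectation on the right equals $\Phi_0$ when $k=0$. For $k\ge1$ it is at most $\Phi_k$, because $k(k+2)\le(k+1)^2$. Each of the $T$ steps therefore increases $\Phi$ by at most $(T+1)^2\sigma/C$, and

$$(T+1)^2\,\mathbb E[f(y_T)]\le\Phi_T\le4C\Theta+\frac{T(T+1)^2\sigma}{C}.$$

Dividing by $(T+1)^2$ gives (2.4). The case $\sigma=0$ is Theorem 2.1. □

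## 4 Future Work

**Non-Euclidean norms.** Paul-Dubois-Taine et al. [2019] ask whether their result extends to other norms. The proof above gives a partial answer. Suppose that (2.1) and (2.2) hold for an arbitrary norm with dual $\|\cdot\|_*$. Replace line 3 by the steepest descent step $y_{k+1}=x-\eta g^\sharp$, where $g^\sharp$ is chosen measurably with $\langle g,g^\sharp\rangle=\|g\|_*^2=\|g^\sharp\|^2$. Replace (2.3) by

$$\mathbb E_u\|g\|_*^2\le\rho\,\mathbb E_u\langle\nabla f(x),g^\sharp\rangle+\sigma,\qquad g=\nabla f(x,u), \tag{4.1}$$

which is the same condition when the norm is Euclidean.

Then (2.4) still holds. In (3.2), replace $\|\nabla f(x)\|^2$ by $\mathbb E_k\langle\nabla f(x),g^\sharp\rangle$ and $\|g\|$ by $\|g\|_*$. All three inequalities remain valid, and no other step involves a norm.

For example, suppose that $\mathbb E_u\|g-\nabla f(x)\|_*^2\le\kappa^2\|\nabla f(x)\|_*^2$ with $0\le\kappa<1$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E_u\langle g-\nabla f(x),g^\sharp\rangle\le\kappa\,\mathbb E_u\|g\|_*^2$. Hence (4.1) holds with $\rho=1/(1-\kappa)$ and $\sigma=0$. It would be useful to know which natural oracles with larger noise satisfy (4.1).

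**Weaker growth conditions.** The size of the noise is used only in the second line of (3.2). Any assumption that controls $\mathbb E_k\|g\|^2-\rho\|\nabla f(x)\|^2$ along the iterates can be inserted there. We have not investigated which such assumptions preserve acceleration.

## A The Additive Term in Remark 2.2

With $\eta=1/(L\rho)$ and $C=L\rho^2$, the additive term printed by Paul-Dubois-Taine et al. [2019] equals $4\sigma(T+2)/(3C^2)$. A factor of $C$ is lost in the last display of their proof, and the bound is false as printed.

To see this, take $d=1$, $f(x)=Lx^2/2$, $w(x)=x^2/2$ and $x_0=0$. Let $\nabla f(x,u)=Lx+u$ with $u$ uniform on $\{-1,1\}$. Then (2.3) holds with $\rho=\sigma=1$, and every $\Theta>0$ is admissible. One iteration gives $y_1=-u_1/L$, so $f(y_1)=1/(2L)$. The printed bound is $\Theta L+4/L^2$, which is less than $1/(2L)$ when $L>8$ and $\Theta$ is small enough.

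With the missing factor restored, the term becomes $4\sigma(T+2)/(3C)$. This is at least $\sigma T/C$, so (2.4) implies the corrected statement. Theorem 2.1 is unaffected.
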